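# On the convergence rate of the Markov monotone search with deterministic increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov monotone search stores one point, adds an increment to it, and keeps the result if the objective function decreases. We ask whether the increments can be fixed in advance instead of being drawn at random. For $V$-nondegenerate functions on the $d$-dimensional torus with a known nondegeneracy constant $\vartheta$, explicit increments give accuracy $\varepsilon$ in $O(\vartheta^{-d}|\ln\varepsilon|)$ steps. For small $\vartheta$ and $\varepsilon$, no deterministic algorithm has a better order. A single sequence, independent of $\vartheta$ and $\varepsilon$, loses only a factor $O(\ln^2(2/\vartheta))$. In contrast, if all finite subsums of the increments are distinct, the search fails to converge for some discontinuous nondegenerate function.

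## 1. Introduction

This work studies the convergence rate of a derandomized Markov search for a global extremum. A function $f$ on the $d$-dimensional torus attains its minimum at one point $x_*$, which must be located with accuracy $\varepsilon$. The cost of a method is the number of evaluations of $f$. We are interested in how it depends on $\varepsilon$ and on the constant $\vartheta$ that measures the nondegeneracy of $f$ (section 4).

We first recall the known rates. Markov monotone random search adds a random increment to its current point and moves if the value has not become worse. For nondegenerate functions, a fixed distribution of increments gives the cost $O(\ln^2\varepsilon)$ [2, 3], and in a discrete one-dimensional model this order is optimal [4]. Distributions that change with time give $O(|\ln\varepsilon|\ln|\ln\varepsilon|)$ [2, 5], the best published bound we know for searches of this kind. These upper bounds use a notion of nondegeneracy based on volume, which is weaker than the one used here. Symmetric Markov searches need at least order $|\ln\varepsilon|$ steps [6].

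The quasi-Monte Carlo method of Niederreiter and Peart [7] evaluates $f$ on a grid and then builds a smaller grid around the best point. Tikhomirov [1] proved that a variant of it costs $O(\vartheta^{-d}|\ln\varepsilon|)$ on $V$-nondegenerate functions.

The two methods differ in memory as well as in randomness. The grid method stores two points: the centre of the grid and the best point found. The Markov search stores one, so each improvement shifts the unused part of the grid. The dispersion of the increments then no longer controls the dispersion of the trial points. This leads to our question. *Can the rate of [1] be attained with one stored point and a list of increments written down in advance?*

It can. The order in $\varepsilon$ alone is easy to obtain: repeat a lattice grid as many times as it has points, at the cost $O(\vartheta^{-2d}|\ln\varepsilon|)$. We show that in a suitable order a bounded number of increments per grid point suffices (theorem 1). This gives the optimal order $\vartheta^{-d}|\ln\varepsilon|$ (theorem 2 and statement 1). One infinite sequence gives the cost $O(|\ln\varepsilon|)$ for all $V$-nondegenerate functions at once (theorem 3); unlike the cyclic search of [1], it does not need $\varepsilon$ as an input. Up to an additive term independent of $\varepsilon$, these bounds also hold when ties are accepted (theorem 4).

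Our increments satisfy many exact additive relations, and some such relations are necessary. Without them the search fails on a nondegenerate function, however evenly the increments are spread (theorem 5). That function is discontinuous, as [1] permits. For any finite number of steps it can be taken Lipschitz.

The closest work on derandomization is by Gerber and Bornn [8]. Under regularity assumptions, they prove convergence of simulated annealing driven by partly randomized digital sequences, and by fully deterministic ones when $d=1$. Auger, Jebalia and Teytaud [9] obtain linear convergence with low-dispersion mutations and adaptive step sizes. Confining a descent method to a lattice is familiar from pattern search [10]. Lists of moves that succeed in every environment go back to universal traversal sequences [11]; see also [12].

## 2. Optimization Space

The optimization space is the torus $X=\mathbb R^d/\mathbb Z^d$. Fix an $\ell_p$ norm $\|\cdot\|$ on $\mathbb R^d$, $1\le p\le\infty$. For $x\in X$, let $|x|$ be the least norm of a representative of $x$, and put $\rho(x,y)=|x-y|$. The diameter of $X$ is $\Gamma=d^{1/p}/2$.

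We write $B_r(x)$ for the closed ball. Its volume is at most $\kappa r^d$, with equality for $r\le1/2$, where $\kappa$ is the volume of the unit ball of $\mathbb R^d$. The letter $C$ denotes constants that depend only on $d$ and $p$.

A subset of $X$ or $\mathbb R^d$ has *dispersion at most $t$* if it meets every closed ball of radius $t$. The lattice $h\mathbb Z^d$ has dispersion $h\Gamma$.

We also need a cyclic grid on the whole torus. For an integer $b\ge1$, the element
$$\omega_b=(b^{-1},b^{-2},\dots,b^{-d})\in X$$
generates a subgroup of order $b^d$. Every coset of this subgroup has dispersion at most $\Gamma/b$. Indeed, write $j=j_1+j_2b+\dots+j_db^{d-1}$. Modulo 1, the $i$-th coordinate of $j\omega_b$ is $j_i/b$ plus a term determined by $j_1,\dots,j_{i-1}$. Choosing the digits in turn, we can place each coordinate within $1/(2b)$ of any prescribed value.

## 3. Objective Function

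As in [1], the function $f:X\to\mathbb R$ is measurable, bounded below, and subject to three conditions.

**Condition 1.** There is exactly one global minimum point $x_*$.

**Condition 2.** $f(x)\to f(x_*)$ as $x\to x_*$.

**Condition 3.** For each $r>0$, the infimum of $f$ outside $B_r(x_*)$ exceeds $f(x_*)$.

No continuity is assumed away from $x_*$, and local minima may accumulate at $x_*$.

## 4. Search Objective

Following [1], we measure the progress of a search by the sets
$$M_r=\{x\in B_r(x_*):\ f(x)<f(y)\ \text{for all } y\notin B_r(x_*)\}.$$
They increase with $r$, and
$$x\in M_r,\quad f(x')\le f(x)\quad\Longrightarrow\quad x'\in M_r. \tag{1}$$
A search whose values do not increase therefore cannot leave $M_r$. We denote by $N(\varepsilon)$ the number of steps it takes to enter $M_\varepsilon$.

Let $V^f(r)$ be the supremum of the radii of balls contained in $M_r$. The function $f$ is *$V$-nondegenerate*, or simply nondegenerate, if $\liminf_{r\to0}V^f(r)/r>0$.

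For $0<\vartheta\le1$, let $F_\vartheta$ be the class of objective functions such that $M_r$ contains a closed ball of radius $\vartheta r$ for every $0<r\le\Gamma$. This ball need not contain $x_*$. Since $V^f$ is positive and nondecreasing, $f$ is nondegenerate exactly when it belongs to some $F_\vartheta$.

## 5. Markov Search with Deterministic Increments

The parameters of the search are an initial point $x$ and a finite or infinite sequence of increments $u_1,u_2,\dots$

**Algorithm 1**

Step 1. $\xi_0\leftarrow x$, $n\leftarrow1$.

Step 2. $\eta_n\leftarrow\xi_{n-1}+u_n$.

Step 3. If $f(\eta_n)<f(\xi_{n-1})$, then $\xi_n\leftarrow\eta_n$; otherwise $\xi_n\leftarrow\xi_{n-1}$.

Step 4. If no increments remain, stop. Otherwise $n\leftarrow n+1$ and return to step 2.

We call step 3 the *strict rule* and use it unless stated otherwise. The *non-strict rule* has $\le$ in place of $<$.

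A finite sequence of increments is a *word*, and juxtaposition of words means concatenation. The algorithm makes sense in any abelian group. We will apply it to auxiliary functions $g$ that may take the value $+\infty$ but are finite at the initial point.

Listing a grid once may not be enough. On $\mathbb Z$, let $g(2)<g(1)<g(0)$, with $g=+\infty$ elsewhere. Started at 0 with the word $(-2,-1,1,2)$, the search moves to 1, tries 3, and never sees 2.

To repair this, order $\mathbb R^d$ lexicographically. The order $\prec$ is total and invariant under translations. Let $D=-D$ be a finite subset of a lattice $\Lambda$, with $0\in D$ and with positive elements $w_1\succ\dots\succ w_k$. Define
$$P(D)=(w_1,w_2,\dots,w_k)\,(w_1,-w_1)(w_2,-w_2)\cdots(w_k,-w_k).$$
This word has length $\frac32(|D|-1)$. Its second part performs the familiar elimination from the two ends of a list, without knowing at which end the search stands.

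**Lemma 1.** *Let $g$ be a function on $\Lambda$ such that $U=\{z:g(z)<\infty\}$ satisfies $U-U\subset D$. From any point of $U$, the word $P(D)$ leads to a minimum point of $g$.*

**Proof.** For the current point $\xi$, put $L=\{\xi\}\cup\{z:g(z)<g(\xi)\}$. This subset of $U$ can only shrink, and all its differences belong to $D$. Put $w_{k+1}=0$.

In the first part of the word, we claim that $\max L-\xi\preceq w_j$ after $j-1$ steps. This is clear for $j=1$. If equality holds, the increment $w_j$ takes the search to $\max L$, and the difference becomes 0. Otherwise the difference is already at most $w_{j+1}$, and a positive increment cannot increase it. So the first part ends with $\xi=\max L$.

In the second part, we claim that after $j-1$ pairs the point $\xi$ is one of $a=\min L$ and $a'=\max L$, and that $a'-a\preceq w_j$. This holds for $j=1$.

If $a'-a\prec w_j$, both increments $\pm w_j$ are rejected, and $a'-a\preceq w_{j+1}$.

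If $a'-a=w_j$, the only possible moves are between $a$ and $a'$. From $a$, the first increment tries $a'$. From $a'$, the first increment is rejected and the second tries $a$. After the pair, the search is at one of these two points and the other has left $L$. Hence $\xi$ is again an end of $L$, and the difference of the ends is at most $w_{j+1}$.

After $k$ pairs we have $L=\{\xi\}$. ∎

Lemma 1 will serve inside small balls. A subgroup of the torus has no invariant order, so the first, global stage needs another construction. There, an exhausted coset of a subgroup of index 3 will take the place of the exterior of the ball.

**Lemma 2.** *Let $g$ be a function on $\mathbb Z_K$, where $K=3l$, and let $H=3\mathbb Z_K$. Suppose that the current point $\xi$ lies outside $H$ and that $g\ge g(\xi)$ on $H$. Let $w_0\equiv1\pmod 3$. Then the pairs*
$$(w_0+3j,\,-w_0-3j),\qquad j=0,1,\dots,2l-1,$$
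*lead to a coset of $H$ that contains a minimum point of $g$. The same holds under the non-strict rule if $g>g(\xi)$ on $H$.*

**Proof.** No point of $H$ can be accepted, and $g$ has a minimum point outside $H$.

With each pair $(w,-w)$ associate two markers, $x\in1+H$ and $y=x+w\in2+H$, such that the search begins the pair at one of them. The points $x-w$ and $y+w$ lie in $H$. Hence the search ends the pair at a marker, with the value $\min\{g(x),g(y)\}$.

For the next pair, the markers are $(x,y+3)$ if the search is at $x$, and $(x-3,y)$ if it is at $y$. Thus the unoccupied marker advances one place around its coset, always in the same direction. There are $2l-1$ advances in all.

Suppose the search ends in a coset $Y$ with no minimum point. The other coset $Y'\ne H$ contains one, and its marker never stood there. That marker therefore advanced at most $l-1$ times, so the marker in $Y$ advanced at least $l$ times.

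Just before its $l$-th advance, the marker in $Y$ has visited all of $Y$, and the search is in $Y'$ with a value at most $\min_Yg$. Under the strict rule it cannot return to $Y$, a contradiction.

Under the non-strict rule, a pair with $g(x)=g(y)$ ends at $x$ from either marker. Give each $z\in i+H$, $i=1,2$, the key $(g(z),i)$, and order the keys lexicographically. Every pair ends at the marker with the smaller key. At the moment just considered, the key of the current point is below all keys in $Y$. So no later pair ends in $Y$, and we have the same contradiction. ∎

For $K$ a power of 3, define words in $\mathbb Z_K$ as follows. The word $T_1$ is empty, and for $K\ge3$
$$T_K=(3T_{K/3})\,A_K\,(3T_{K/3}),\qquad A_K=(1,-1)(4,-4)\cdots(3K-2,-3K+2).$$
Here $3T$ is the word $T$ with every letter multiplied by 3. The word $A_K$ has $K$ pairs. By induction, the length of $T_K$ for $K=3^k$ is $6(3^k-2^k)<6K$.

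**Lemma 3.** *For any function $g$ on $\mathbb Z_K$ and any initial point, $T_K$ leads to a minimum point of $g$.*

**Proof.** We use induction; the case $K=1$ is trivial. Let $K=3l$ and translate the initial point to 0. The first copy of $3T_l$ minimizes $g$ on $H=3\mathbb Z_K$. If the resulting point is a global minimum point, we are done.

Otherwise, note that no point of $H$ can be accepted again. The first $l$ pairs of $A_K$ contain every residue outside $H$, so the search cannot stay in place throughout them, and it leaves $H$. By lemma 2, the other $2l$ pairs lead to a coset containing a minimum point. The second copy of $3T_l$ minimizes $g$ on that coset. ∎

We can now build a search on $X$. As in [1], the a priori information consists of lower bounds for $V^f$.

**Theorem 1.** *Let $1/4>r_1>\dots>r_m>0$, and suppose that $M_{r_i}$ contains a closed ball of radius $t_i>0$ for each $i$. Let $b\ge\Gamma/t_1$ be a power of 3, and obtain $W_1$ from $T_{b^d}$ by replacing each letter $j$ with $j\omega_b$. For $i\ge2$, take a lattice $\Lambda_i\subset\mathbb R^d$ of dispersion at most $t_i$, and put*
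$$D_i=\{z\in\Lambda_i:\|z\|\le2r_{i-1}\},\qquad W_i=P(D_i).$$
*Then $W_1$ leads from any point of $X$ into $M_{r_1}$, and $W_i$ leads from any point of $M_{r_{i-1}}$ into $M_{r_i}$. If $r_m\le\varepsilon$, the word $W_1\cdots W_m$ gives*
$$N(\varepsilon)\le6b^d+\frac32\sum_{i=2}^m|D_i|. \tag{2}$$

**Proof.** By lemma 3, $W_1$ minimizes $f$ on a coset of the group generated by $\omega_b$. This coset has dispersion at most $t_1$, so it meets $M_{r_1}$. By (1), the search ends in $M_{r_1}$.

Let $i\ge2$, $r=r_{i-1}$ and $\xi\in M_r$. Choose representatives $\tilde\xi,\tilde x_*\in\mathbb R^d$ such that $\tilde\xi$ lies in the closed ball $\tilde B$ of radius $r$ about $\tilde x_*$. For $z\in\Lambda_i$, put $g(z)=f(\xi+z)$ if $\tilde\xi+z\in\tilde B$, and $g(z)=+\infty$ otherwise.

An increment of norm at most $2r$, applied in $\tilde B$, gives a point within $3r$ of $\tilde x_*$. Its distance from every other representative of $x_*$ is at least $1-3r>r$. If it lies outside $\tilde B$, its projection therefore lies outside $B_r(x_*)$ and is rejected. So the search for $f$ is the projection of the search for $g$, which by lemma 1 ends at a minimum point of $g$.

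Let $B_{t_i}(y)\subset M_{r_i}$, and let $\tilde y\in\tilde B$ represent $y$. The ball of radius $t_i$ about $\tilde y$ is connected and projects into $B_r(x_*)$. The integer translates of $\tilde B$ are separated, so this ball lies in $\tilde B$. It contains a point of $\tilde\xi+\Lambda_i$. Hence $\min g$ is at most the value of $f$ at a point of $M_{r_i}$, and (1) applies.

Adding the lengths of the words gives (2). ∎

Fix a lattice $\Lambda$ of dispersion at most 1, and let $\nu(z)$ be the number of its points of norm at most $z$.

**Theorem 2.** *Let $0<\vartheta\le1$, $0<\varepsilon\le1/5$ and $0<q<1$. There is a word such that, for every $f\in F_\vartheta$ and every initial point,*
$$N(\varepsilon)\le6\left(\frac{15\Gamma}{\vartheta}\right)^d+\frac32\,\nu\!\left(\frac2{q\vartheta}\right)\left\lceil\frac{\ln(5\varepsilon)}{\ln q}\right\rceil. \tag{3}$$
*For $q=1/2$ and $\Lambda=\Gamma^{-1}\mathbb Z^d$, this gives $N(\varepsilon)\le C\vartheta^{-d}|\ln\varepsilon|$.*

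**Proof.** Apply theorem 1 with
$$r_i=q^{i-1}/5,\qquad t_i=\vartheta r_i,\qquad \Lambda_i=t_i\Lambda,\qquad m=1+\lceil\ln(5\varepsilon)/\ln q\rceil .$$
Then $r_m\le\varepsilon$ and $|D_i|=\nu(2/(q\vartheta))$. The least admissible $b$ is below $15\Gamma/\vartheta$. This proves (3). For the cubic lattice, $\nu(z)\le(2\Gamma z+1)^d$. ∎

**Comment 1.** 1. The word $P(D)$ uses each nonzero grid point once or twice. The word $T_K$ uses each residue fewer than six times on average.

2. In theorem 2 of [1], the coefficient of $|\ln\varepsilon|$ is $\nu_0((1+1/q)/\vartheta)/|\ln q|$, where $\nu_0$ counts the points of the grids used. If those grids come from the same lattice, then $\nu_0(z)\sim\nu(z)$ as $z\to\infty$. Apply (3) with $\sqrt q$ in place of $q$. Since $2/\sqrt q\le1+1/q$, our coefficient is at most $3+o(1)$ times that of [1] as $\vartheta\to0$.

The order in theorem 2 cannot be improved, even with unlimited memory and adaptive choice of points. This follows from the standard argument of hiding a well between the trial points, which we include for completeness.

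**Statement 1.** *Let $\vartheta\le1/8$ and $\varepsilon<1/4$. A deterministic algorithm that returns a point of $B_\varepsilon(x_*)$ for every $f\in F_\vartheta$ makes at least $d\,(16\vartheta)^{-d}\ln(1/(4\varepsilon))$ evaluations on the function $f_0(x)=|x|$.*

**Proof.** We have $f_0\in F_\vartheta$. Let $Z$ be the set of points at which the algorithm evaluates it. For $2\varepsilon<|y|\le1/2$, put
$$f_y(x)=\min\{|x|,\ |x-y|/\vartheta-|y|\}.$$
Then $|x-y|\le f_y(x)+|y|\le|x-y|/\vartheta$. So $f_y$ has the minimum point $y$, and its set $M_r$ contains $B_{\vartheta r}(y)$. Thus $f_y\in F_\vartheta$. Also, $f_y(x)=f_0(x)$ when $|x-y|\ge4\vartheta|y|$.

No answer is correct for both $f_0$ and $f_y$. Hence some $z\in Z$ satisfies $|z-y|<4\vartheta|y|$. It follows that $|z|/2\le|y|\le2|z|$ and $y\in B_{8\vartheta|z|}(z)$.

In the measure $|y|^{-d}dy$, the points $y$ served by one $z$ have mass at most $\kappa(16\vartheta)^d$. The whole annulus has mass $\kappa d\ln(1/(4\varepsilon))$. Dividing gives the bound. ∎

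Next we remove all a priori information, including the accuracy.

**Theorem 3.** *There is an infinite sequence of increments, depending only on $d$ and $p$, such that for all $0<\vartheta\le1$, $f\in F_\vartheta$, $0<\varepsilon\le1/5$ and all initial points,*
$$N(\varepsilon)\le C\vartheta^{-d}\ln^2(2/\vartheta)\,|\ln\varepsilon|.$$
*In particular, $\xi_n$ converges to $x_*$ geometrically for every nondegenerate function.*

**Proof.** For $k\ge1$, let $W_{k,1},W_{k,2},\dots$ be the words from the proof of theorem 2 for $\vartheta=2^{-k}$, $q=1/2$ and the cubic lattice. They are nonempty and do not depend on $\varepsilon$. Let $\ell_{k,i}$ be the length of $W_{k,1}\cdots W_{k,i}$.

Give $W_{k,i}$ the weight $k^2\ell_{k,i}$, and concatenate all these words in order of nondecreasing weight. The words of weight at most $w$ have total length at most $\sum_kw/k^2<2w$.

Let $k\ge1$ be least with $2^{-k}\le\vartheta$, so that $2^k\le2/\vartheta$. The words $W_{k,i}$ occur in order of increasing $i$. By (1), the words placed between them cannot take the search out of any $M_r$. By theorem 1, the search lies in $M_{r_i}$ after $W_{k,i}$.

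With $m$ as in theorem 2, we obtain $N(\varepsilon)\le2k^2\ell_{k,m}\le Ck^22^{kd}|\ln\varepsilon|$. ∎

Markov monotone random search is usually defined with the non-strict rule. Under that rule the search can wander on a plateau, and the proofs of lemmas 1 and 3 break down. The leading term of the cost nevertheless keeps its order.

**Theorem 4.** *Let the non-strict rule be used. For $0<\vartheta\le1$ and $0<\varepsilon\le1/5$, there is a word such that, for every $f\in F_\vartheta$ and every initial point,*
$$N(\varepsilon)\le C\vartheta^{-d}|\ln\varepsilon|+C\vartheta^{-2d}\ln(2/\vartheta). \tag{4}$$
*There is also one infinite sequence that satisfies this bound, multiplied by $C\ln^2(2/\vartheta)$, for all such $\vartheta$ and $\varepsilon$.*

**Proof.** We construct replacements for the words $W_i$, with $r_i=2^{1-i}/5$.

*An arc of a cyclic group.* Let $K$ be a power of 3 and $J=(K-1)/2$. Let $T'_1$ be empty, and for $K\ge3$ put
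$$E_K=(-J,\dots,-2,-1)(1,-1)(2,-2)\cdots(J,-J),\qquad T'_K=(3T'_{K/3})\,E_K\,A_K\,(3T'_{K/3}).$$
By induction, $T'_K$ has length at most $11K$. We claim that it minimizes every $g$ on $\mathbb Z_K$ that equals $+\infty$ outside an arc of $J+1$ consecutive residues.

An increment of absolute value at most $J$ cannot leave this arc at one end and enter it at the other. We may therefore treat the arc as an interval of $\mathbb Z$ while $E_K$ is applied.

Suppose the current value equals $c$ throughout $E_K$. Then a trial is accepted exactly when it lies in $S=\{g\le c\}$. As in the first part of lemma 1, the first $J$ increments lead to the left end $a$ of $S$. Each pair $(j,-j)$ then tries $a+j$ and ends at $a$. So all of $S$ is examined, and $c=\min g$. In other words, $E_K$ strictly lowers any value that is not minimal.

Now let $K=3l$. The arc meets each coset of $H=3\mathbb Z_K$ in at most $(l+1)/2$ consecutive elements, so the induction hypothesis applies to each coset. Translate the initial point to 0. The first copy of $3T'_l$ minimizes $g$ on $H$. Unless the global minimum has been reached, $E_K$ brings the value strictly below $\min_Hg$. Lemma 2 then applies to the last $2l$ pairs of $A_K$, and the second copy of $3T'_l$ finishes. This proves the claim.

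*Passing from $M_r$ to $M_{r/2}$, where $r\le1/5$.* Put $h=\vartheta r/(2\Gamma)$, so that $h\mathbb Z^d$ has dispersion $\vartheta r/2$. Let $b$ be the least power of 3 with $b\ge1+8\Gamma/\vartheta$, and put $K=b^d$. In the notation of the proof of theorem 1, let
$$U=\{z\in\mathbb Z^d:\tilde\xi+hz\in\tilde B\},\qquad D=\{z\in\mathbb Z^d:\max_j|z_j|\le(b-1)/2\}.$$
Then $U-U\subset D$.

The additive map $\pi(z)=\sum_jz_jb^{j-1}$ is a bijection from $D$ onto $\{-J,\dots,J\}$. Hence, modulo $K$, it embeds $U$ in an arc of $J+1$ residues. Moreover, for $x,y\in U$ and $z\in D$,
$$\pi(x)+\pi(z)\equiv\pi(y)\pmod K\quad\Longleftrightarrow\quad x+z=y. \tag{5}$$
Put $g(\pi(x))=f(\xi+hx)$ for $x\in U$, and $g=+\infty$ elsewhere on $\mathbb Z_K$.

Write each letter of $T'_K$ as $\pi(z)$ with $z\in D$. Replace it by $hz$ if $\|hz\|\le2r$, and delete it otherwise. By (5), a deleted letter would have been rejected. By (5) and the lifting in the proof of theorem 1, the resulting search on $X$ follows the search for $g$. It therefore minimizes $f$ on $\xi+hU$, and ends in $M_{r/2}$ as in that proof. The word does not depend on $f$ or $\xi$, and its length is at most $11b^d\le C\vartheta^{-d}$.

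*The first stage.* We use the counting argument familiar from [11]. Take the cyclic grid of theorem 2, now writing $K\le C\vartheta^{-d}$ for its order. After translating the initial point to 0, the course of the search depends only on the word and on the weak ordering of $K$ values. There are at most $K^K$ such orderings.

For a fixed ordering, a word of $\ell$ independent uniform letters fails to reach the minimum with probability at most $(1-1/K)^\ell<e^{-\ell/K}$. So some word of length $\lceil K^2\ln K\rceil$ succeeds for every ordering. It leads into $M_{r_1}$.

Adding the lengths gives (4). The interleaving in the proof of theorem 3 gives the last assertion. ∎

## 6. Increments without Additive Relations

The words of section 5 often return the search to points it has already tried. We now show that a successful sequence must allow such returns.

Call a sequence $u_1,u_2,\dots$ in $X$ *free* if the sums $\sum_{n\in I}u_n$ over finite index sets $I$, including the empty set, are all distinct. The following lemma holds for every sequence. It says that an opponent who may accept or reject each trial at will can keep all trials away from a fixed ball.

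**Lemma 4.** *Let $\delta=1/50$. For any $u_1,u_2,\ldots\in X$, there are $z_0,z_1,\ldots\in X$ such that $|z_0|\ge\delta$ and, for all $n\ge1$,*
$$|z_{n-1}+u_n|\ge\delta,\qquad z_n\in\{z_{n-1},\,z_{n-1}+u_n\}. \tag{6}$$

**Proof.** It suffices to satisfy the inequalities in the first coordinate, so let $d=1$. Write $O_a=\{x:|x|<a\}$, $O=O_\delta$ and $G=\{0,1/3,2/3\}$.

Let $Y_n$ be the set of points that are *not* the last term of an admissible sequence $z_0,\dots,z_n$. Then $Y_0=O$. Writing $Y=Y_{n-1}$ and $u=u_n$, we have
$$Y_n=\bigl(Y\cup(O-u)\bigr)\cap\bigl((Y+u)\cup O\bigr). \tag{7}$$
We prove by induction that each $Y_n$ satisfies one of the following:

(a) it is contained in $O\cup(O+c)$ for some $c$;

(b) it is contained in $G+O_{3\delta}$.

*Suppose $Y$ satisfies (a).* By (7), $Y_n\setminus O$ is covered by
$$I_1=(O+c)\cap(O+u),\qquad I_2=(O+c)\cap(O+c+u),$$
$$I_3=(O-u)\cap(O+u),\qquad I_4=(O-u)\cap(O+c+u).$$
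If $|u|\ge2\delta$, then $I_2$ is empty. If $|u|<2\delta$, then $I_3\subset O$. So one of $I_2,I_3$ may be discarded.

If one of $I_1,I_4$ is empty, there remain one set from $I_1,I_4$ and one from $I_2,I_3$. Any two such sets lie in a common translate of $O$, so $Y_n$ satisfies (a).

If $I_1$ and $I_4$ are both nonempty, then $|c-u|<2\delta$ and $|c+2u|<2\delta$. Hence $|3u|<4\delta$ and $|3c|<6\delta$, so $u,c\in G+O_{2\delta}$. Since $Y_n\subset O\cup(O+c)\cup(O-u)$, it satisfies (b).

*Suppose $Y$ satisfies (b).* If $Y\cap(Y+u)$ is empty, (7) gives $Y_n\subset O\cup(O-u)$, which is (a).

Otherwise $u=h+\gamma$ with $h\in G$ and real $|\gamma|<6\delta$. Let $z\in Y_n\setminus(Y\cup O)$. By (7),
$$z+u=\alpha,\qquad z-u=h'+\beta,$$
with $h'\in G$ and real $|\alpha|<\delta$, $|\beta|<3\delta$. The real number $\alpha-\beta-2\gamma$ is a multiple of $1/3$, and its absolute value is below $16\delta<1/3$. So it is zero. Therefore $z=-h+(\alpha+\beta)/2\in G+O_{2\delta}$, and $Y_n$ satisfies (b).

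In all cases $Y_n$ has measure at most $18\delta<1$. So admissible sequences of every finite length exist. The conditions are closed, and compactness of $X^{\mathbb N}$ gives an infinite one. ∎

**Theorem 5.** *Let the increments be free, and put $\vartheta_0=1/(100\Gamma)$. For every initial point there is $f\in F_{\vartheta_0}$, not necessarily continuous, such that under either rule*
$$\rho(\xi_n,x_*)\ge1/50\qquad\text{for all }n.$$
*For every $n_0$, there is a Lipschitz function in $F_{\vartheta_0}$ for which this holds for all $n\le n_0$.*

**Proof.** Take $z_n$ from lemma 4 and put
$$x_*=\xi_0-z_0,\qquad y_0=\xi_0,\qquad y_n=x_*+z_{n-1}+u_n\quad(n\ge1).$$
All $y_n$ are at distance at least $1/50$ from $x_*$. For $n\ge1$, the difference $y_n-y_0$ is a subsum of the increments with largest index $n$. Since the sequence is free, the points $y_n$ are distinct.

Put $a_n=1/(n+1)$ if $n=0$ or $z_n\ne z_{n-1}$, and $a_n=2$ otherwise. Let $f_1(x)=\min\{\rho(x,x_*),1/60\}$. Define $f(y_n)=f_1(y_n)+a_n$, and $f=f_1$ elsewhere.

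This Borel function satisfies conditions 1–3. For $s<1/60$ we have $M_s=B_s(x_*)$. Hence $B_{\vartheta_0r}(x_*)\subset M_r$ for $0<r\le\Gamma$, and $f\in F_{\vartheta_0}$.

By induction, the $n$-th trial point is $y_n$, and it is accepted exactly when $z_n\ne z_{n-1}$. No ties occur. Thus $\xi_n=x_*+z_n$ for all $n$.

For a finite horizon, take instead
$$f(x)=f_1(x)+\sum_{n\le n_0}a_n\max\{0,\,\tau-\rho(x,y_n)\}.$$
Choose $\tau>0$ so small that the balls $B_\tau(y_n)$, $n\le n_0$, are disjoint from each other and from $B_{1/60}(x_*)$. The same argument applies. ∎

**Comment 2.** 1. Every sequence becomes free after arbitrarily small changes of its terms, because each new term only has to avoid a finite set. So no condition on dispersion or discrepancy that survives such changes can guarantee convergence on all nondegenerate functions.

2. A natural derandomization is $u_n=q^nw_n$, where $w_n\in\mathbb R^d$ are nonzero vectors, for example centred Halton or Sobol' points. Each coincidence of two subsums confines $q$ to the roots of countably many nontrivial polynomial equations. Theorem 5 therefore applies for all but countably many $q\in(0,1)$.

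3. Independent increments with densities are free almost surely. This does not conflict with [2, 3, 5], since in theorem 5 the function is chosen after the realization.

## 7. Conclusion

On the class $F_\vartheta$, a search that stores one point and uses a fixed list of increments attains the cost $O(\vartheta^{-d}|\ln\varepsilon|)$ of the quasi-Monte Carlo method. For small $\vartheta$ and $\varepsilon$, this order is optimal among deterministic algorithms. One sequence gives geometric convergence for all $V$-nondegenerate functions, whereas every free sequence fails on one of them.

We have not determined whether the second term of (4) can be removed, or whether the function in theorem 5 can be made continuous for an infinite horizon.
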